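# Biased Values, Accurate Decisions: Quadratic Regret for Almost Every Optimal Switching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression Monte Carlo methods for optimal switching can produce nearly optimal decisions from visibly biased value functions. We prove a general theorem that explains this. Add to the payoff of each mode an arbitrarily small fee, constant on each of finitely many periods. For almost every choice of fees, the regret of any strategy is at least a constant times the square of the expected time it spends in the wrong mode. Consequently, a regression bias of size $\varepsilon$ per unit time costs only $O(\varepsilon^2)$, although it can move the value by order $\varepsilon$. The constants are explicit and do not depend on the dimension, the dynamics or the number of decision dates. We assume no margin condition and no regularity of the switching boundaries. We then bound the regret of $k$-nearest neighbor backward induction for every $k\ge2$, with one simulated transition per point. Its smoothing error can bias the value at first order, but enters the regret bound squared.

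## 1. Introduction

An operator who can run a plant in several modes, and who pays for each change of mode, needs two things from a numerical method. One is an estimate of what the plant is worth, and the other is a rule for when to switch. Regression Monte Carlo obtains both from the same backward induction.

The experiments of Andersson, Avelin and Olofsson [AAO25] show that the two outputs can differ greatly in quality. In their 50-dimensional benchmark, $k$-nearest neighbor ($k$-NN) regression on six principal components, with $k=10$, earns 99.5% of the perfect-foresight profit. No other tested method does as well. Yet it misjudges its own profit by roughly a quarter, while linear models predict their profit better and decide worse. The theory in [AAO25] concerns a single regression step and leaves this unexplained.

The usual explanation of such effects is a *margin condition*: the best action should rarely be almost tied with another. That condition is unsuited to switching with time step $h$. Postponing a switch by one date costs $O(h)$, so the entire switching region consists of near ties, and margin constants blow up as $h\to0$.

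We replace the margin condition by an inequality for whole strategies, and prove that almost every problem satisfies it. The paper has three main results.

- **Quadratic growth.** Regret dominates the squared time spent in the wrong mode, uniformly in the number of dates and for arbitrary dynamics (Section 4.1).
- **Fast rates without a margin condition.** Regression bias enters the regret squared, and regression noise is paid for only at switching dates. Direct search over a class of strategies with $M$ trajectories has estimation error $M^{-2/3}$ (Sections 4.2 and 4.3).
- **Decisions of $k$-NN.** We bound the regret of the full algorithm of [AAO25] on a periodic feature space, with reused trajectories and any $k\ge2$. Jumps with arbitrary tails are allowed (Section 4.4).

Section 5 gives examples showing what cannot be improved. The proofs are in the appendices.

## 2. Literature overview

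Regression methods for stopping go back to [LS01, TVR01] and were applied to switching in [CL08]. For switching with local bases on cells of width $\delta$, Aïd, Campi, Langrené and Pham [ACLP14] prove a value error of order $\sqrt h+\delta/h$, plus sampling and truncation terms. Their bound requires the number of points per cell to diverge. Nearest neighbor methods for discounted control are analyzed in [SX18].

Decisions can converge faster than the estimates behind them. This was shown for classification in [MT99, AT07] and for reinforcement learning in [Fa11, HKU21, DW24], under margin or stability assumptions. The closest results are those of Belomestny for optimal stopping, on plug-in rules [B11a] and on direct search [B11b]. Both assume a margin condition at a fixed set of dates. To our knowledge, no earlier result gives fast rates uniformly in the number of dates without an assumption of this kind.

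The proof borrows a principle from convex optimization: by Alexandrov's theorem, almost every linear perturbation of a finite-dimensional convex program has quadratic growth [BDL11]. Averaging over small perturbations is the viewpoint of smoothed analysis [ST04]. The exponent two also appears for dynamic programs with independent random data [ABL09]. These arguments perturb every coordinate of the objective. Here the space of strategies is infinite-dimensional, and we perturb only finitely many deterministic numbers. Generic regularity of free boundaries [FRS20] is a related phenomenon, but we do not use it.

For $k$-NN we use the stability of averaging regressions [G95] and the distance-to-measure function of [CCM11].

## 3. Setup of the problem

### 3.1. Production facility setup

Let $h=T/N$ and $t_n=nh$. Information is described by a filtration $(\mathcal F_n)_{n=0}^N$, with conditional expectations $\mathbb E_n$. Typically it is generated by a market process $X$ in $\mathbb R^d$, but no Markov property is needed before Section 4.4.

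Mode $i\in\{1,\dots,D\}$ pays at rate $f_n(i)$, and a switch from $i$ to $j$ costs $c_n(i,j)$. Both are bounded and adapted.

**Assumption 3.1.** There are constants $F,\kappa>0$ such that

1. $|f_n(i)|\le F$, $c_n(i,i)=0$, and $c_n(i,j)\ge\kappa$ for $i\ne j$;
2. $c_n(i,j)+c_n(j,l)\ge c_n(i,l)+\kappa$ whenever $j\notin\{i,l\}$;
3. $\mathbb E_nc_{n+1}(i,j)\le c_n(i,j)+Fh$.

Fix an integer $K\ge\max\{2,20FT/\kappa\}$, let $N$ be a multiple of $K$, and divide the dates $0,\dots,N-1$ into $K$ consecutive *periods* of equal length. A table of *fees* $s\in\mathbb R^{D\times K}$, of either sign, changes the payoffs to
$$f^s_n(i)=f_n(i)+s_{i,b}\qquad\text{for $n$ in period $b$.}$$
We take $s$ uniformly distributed on $[-\rho,\rho]^{D\times K}$, where $0<\rho\le F$ is arbitrary. The fees are part of the problem and are known to the operator. Their number does not grow with $N$.

### 3.2. The value function

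A strategy is an adapted sequence of modes $I=(I_0,\dots,I_{N-1})$, with $I_{-1}$ a given initial mode. Its expected profit and the optimal profit are
$$J_s(I)=\mathbb E\sum_{n=0}^{N-1}\big[hf^s_n(I_n)-c_n(I_{n-1},I_n)\big],\qquad \Psi(s)=\sup_IJ_s(I).$$
The value function satisfies $V_N=0$ and
$$V_n(i)=\max_j\big[hf_n^s(j)-c_n(i,j)+\mathbb E_nV_{n+1}(j)\big].$$
Always choosing the smallest maximizer gives an optimal strategy $I^*$.

### 3.3. The regression approach

A regression method replaces the conditional expectations by bounded adapted estimates $R_n(j)$. It sets $\widehat V_N=0$ and
$$\widehat V_n(i)=\max_j\big[hf_n^s(j)-c_n(i,j)+R_n(j)\big].\tag{3.1}$$
The *plug-in strategy* $\widehat I$ chooses a maximizer in (3.1), with any fixed rule for ties. The one-step regression error is
$$e_n(j)=R_n(j)-\mathbb E_n\widehat V_{n+1}(j).\tag{3.2}$$
Strategies are evaluated on a new trajectory, with the training data held fixed.

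### 3.4. Metrics

The regret of a strategy and the disagreement between two strategies are
$$\operatorname{Reg}(I)=\Psi(s)-J_s(I),\qquad \operatorname{Dis}(I,I')=h\sum_{n=0}^{N-1}\mathbb P(I_n\ne I'_n).$$
We abbreviate $\operatorname{Dis}(I)=\operatorname{Dis}(I,I^*)$. These correspond to value capture and decision quality in [AAO25], with the optimal adapted strategy as the benchmark.

## 4. Theoretical guarantees

Assumption 3.1 holds throughout.

### 4.1. Quadratic growth

**Theorem 4.1.** *Let $0<\lambda<1$. With probability at least $1-\lambda$ over the fees, every strategy $I$ satisfies*
$$\operatorname{Dis}(I)^2\le\Gamma\,\operatorname{Reg}(I),\qquad \Gamma=\frac{288\,D^2K^3T}{\rho\lambda}.\tag{4.1}$$

Since the constant does not involve $N$, the argument passes to continuous time.

**Corollary 4.2.** *Consider switching in continuous time on $[0,T]$, with progressively measurable payoffs bounded by $F$ and constant costs satisfying Assumption 3.1. Let strategies be adapted right-continuous step processes, and put $\operatorname{Dis}(I,I')=\int_0^T\mathbb P(I_t\neq I'_t)\,dt$. For almost every $s$ there is $\Gamma(s)<\infty$ such that*
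$$\operatorname{Dis}(I,I')^2\le\Gamma(s)\big(\operatorname{Reg}(I)+\operatorname{Reg}(I')\big)\quad\text{for all }I,I'.$$

**Remark (the idea).** For optimal stopping the argument is short. Let $\Psi(s)=\sup_{\tau\le T}\mathbb E[Y_\tau+s\tau]$, with optimizer $\tau^*$. Testing $\Psi(s+t)$ with $\tau\vee\tau^*$ and $\Psi(s-t)$ with $\tau\wedge\tau^*$ gives
$$t\,\mathbb E|\tau-\tau^*|\le\operatorname{Reg}(\tau)+\Psi(s+t)+\Psi(s-t)-2\Psi(s).$$
By convexity, the second difference is $O(t^2)$ for almost every $s$.

General switching problems have no comparable ordering of strategies, and the effects of different mistakes on the fees can cancel. We separate the mistakes into excursions from $I^*$. We then show that the opening part of each excursion dominates its effect on the fees over two periods.

### 4.2. Plug-in strategies

Split the regression error into bias and noise:
$$e_n=h\varphi_n+\eta_n,\qquad |\varphi_n(j)|\le\varepsilon,\qquad \mathbb E_{n-1}\eta_n(j)=0\ \ (n\ge1),\tag{4.2}$$
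with $\varphi$ and $\eta$ adapted. The noise met by a strategy at its switching dates is
$$\Xi(I)=\mathbb E\sum_n\big[\eta_n(I_n)-\eta_n(I_{n-1})\big].$$

**Theorem 4.3.** *There is a function $\mathcal E(s,\varepsilon)\in[0,4T\varepsilon]$, depending only on the switching problem, whose mean over the fees satisfies*
$$\mathbb E_s\,\mathcal E(s,\varepsilon)\le\frac{288\,DK^2T}{\rho}\,\varepsilon^2,$$
*and which has the following property. For every $s$ and all estimates $R$ satisfying (4.2),*
$$\operatorname{Reg}(\widehat I)\le\mathcal E(s,\varepsilon)+2\,\Xi(\widehat I)-2\,\Xi(I^*).\tag{4.3}$$
*If in addition $|\eta_n(j)|\le\delta\le\kappa/8$, then*
$$\operatorname{Reg}(\widehat I)\le2\,\mathcal E(s,\varepsilon)+4K\delta .$$

The estimates may come from any method and may depend on $s$ in any way. Noise that averages out along the new trajectory is charged without a factor $N$.

### 4.3. Direct search over strategies

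One can also fit decision rules directly, a possibility raised in [AAO25].

**Theorem 4.4.** *Suppose the costs are constant and $s$ satisfies (4.1). Let $\mathcal S$ be a finite class of strategies, each making at most $S_0$ switches. Let $\widetilde I\in\mathcal S$ maximize the average realized profit on $M$ independent trajectories. For $0<\lambda'<1$, put $x=\log(|\mathcal S|/\lambda')/M$. Then, with probability at least $1-\lambda'$,*
$$\operatorname{Reg}(\widetilde I)\le2\min_{I\in\mathcal S}\operatorname{Reg}(I)+C\big(\Gamma^{1/3}x^{2/3}+x\big),$$
*where $C$ depends only on $F,T,S_0$ and the costs.*

### 4.4. Nearest neighbor regression

Let $X$ be Markov, let the payoffs be functions $f_n(j,X_{t_n})$, and let the costs be constants $c_{ij}$. Neighbors are determined by a fixed feature map $Z=\Pi(X)$, which plays the role of the principal components. To avoid boundary effects, the features take values in the torus $\mathbb T^q$.

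Simulate $M$ independent trajectories $X^a$, used at all dates, and one fresh transition $\widetilde X^a_{n+1}$ from each $X^a_{t_n}$. Let $\mathcal N_n(z)$ index the $k$ points $Z^a_n=\Pi(X^a_{t_n})$ nearest to $z$. The estimate is
$$R_n(j,z)=\frac1k\sum_{a\in\mathcal N_n(z)}\widehat V_{n+1}(j,\widetilde X^a_{n+1}).$$
This is the algorithm of [AAO25] with $m_Y=1$.

**Assumption 4.5.** The process $Z$ is Markov in the filtration of $X$, with transition operators $P_{t,t+u}$ and densities $p=p_{t,t+u}(z,y)$. There are constants $\Lambda\ge1$ and $\gamma\ge0$ such that:

1. Each $Z_{t_n}$ has a $\Lambda$-Lipschitz density with values in $[1/\Lambda,\Lambda]$.
2. $\|\nabla^lP_{t,t+u}\psi\|_\infty\le\Lambda u^{-l/2}\|\psi\|_\infty$ for $l=1,2$ and bounded $\psi$.
3. The function $\bar p=p+\sqrt u\,|\nabla_yp|$ satisfies $\bar p\le\Lambda u^{-q/2}$ and $\int(1+|y-z|^2/u)\,\bar p\,dy\le\Lambda$.
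4. $|f_n(j,x)-\bar f_n(j,\Pi(x))|\le\gamma$ for some measurable $\bar f$.

Items 2 and 3 are the classical heat kernel bounds for uniformly elliptic diffusions with smooth coefficients [Fri64, Ch. 9]. By convolution they also hold for Brownian motion plus an independent compound Poisson process with any jump law. The payoffs need not be continuous.

Put
$$L=\log(MN),\qquad \theta=N\Big(\frac{k+L}{M}\Big)^{2/q},\qquad \nu=\frac{N^{1+q/2}}M,\qquad \varepsilon_*=\theta\log N+\gamma+\sqrt{L^3\nu}.$$
Let $k'=\lfloor k/2\rfloor+1$ and $\omega_k=\frac12-\frac1{2k'}$, so that $\omega_k\ge\frac14$ for $k\ge2$.

**Theorem 4.6.** *Let Assumption 4.5 hold. There are $c_0,C>0$, depending only on $D,F,T,K,\Lambda,q$ and the costs, such that for $k\ge2$ and $\varepsilon_*\le c_0$,*
$$\mathbb E\operatorname{Reg}(\widehat I)\le C\big(\varepsilon_*^2/\rho+N^{-\omega_k}\big).$$
*The expectation is over the fees and the training data. For each fixed $s$, including $s=0$, the expected regret is at most $C(\varepsilon_*+N^{-\omega_k})$.*

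The ambient dimension $d$ does not appear. Both the smoothing error $\theta$ and the payoff information $\gamma$ lost by the feature map enter the first bound squared.

## 5. Examples

**Example 5.1 (the exponent is optimal, and exceptional fees exist).** Take two modes, $T=1$, unit switching costs and initial mode 1. Let $f(1)=0$ and $f(2)=1+m$, where $m$ is known at date 0 and $|m|\le1/4$. Let $\rho,\varepsilon\le1/16$, and choose $R$ recursively so that $e_n(1)=0$ and $e_n(2)=-h\varepsilon$.

Mode 2 pays more at every date, with or without the bias, so both $I^*$ and $\widehat I$ switch at date 0 or never. Switching gains $m+\bar s$, where $|\bar s|\le1/8$ is the average difference of the fees. If $m$ has no atoms,
$$\operatorname{Reg}(\widehat I)=\mathbb E\big[m+\bar s\,;\,0<m+\bar s<\varepsilon\big].$$
For $m$ uniform on $[-1/4,1/4]$, this equals $\varepsilon^2$ for every $s$. If instead $s=0$ and $\mathbb P(m\le x)=(4x)^a$ on $[0,1/4]$, it is of order $\varepsilon^{1+a}$, for any chosen $a>0$.

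**Example 5.2 (accurate values can give useless decisions).** With constant costs and large $N$, shrink the exact continuation values slightly:
$$R_n=(1-5Fh/\kappa)\,\mathbb E_nV_{n+1}.$$
Then $\|\widehat V-V\|_\infty=O(1/N)$. However, $V_{n+1}(j)-V_{n+1}(i)\le c_{ij}$ gives $R_n(j)-R_n(i)\le c_{ij}-5Fh$, while one-date payoffs differ by at most $4Fh$. The plug-in strategy never switches.

**Example 5.3 ($k$-NN values are biased at first order).** Let $X=Z$ be Brownian motion on $\mathbb T^q$ with uniform initial law. Take two modes, $f(1,z)=\cos2\pi z_1$, $f(2,z)=0$, $F=1$, and any constant switching cost $\kappa>0$. Suppose $N\to\infty$ and $\varepsilon_*L^3\to0$. Appendix E shows that, for every $s$ and all large $N$,
$$\max_n\Big\|\mathbb E\big[\widehat V_n(1)-\widehat V_n(2)\big]-\big[V_n(1)-V_n(2)\big]\Big\|_\infty\ge c\,N(k/M)^{2/q}.$$
Thus the bias affects the differences on which decisions are based.

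For instance, take $k=10$, $q=14$ and $M\asymp N^{42/5}$. The bias is at least $cN^{-1/5}$, while the regret averaged over the fees is $O(N^{-2/5})$ up to logarithms. The same exponents hold for every $q$ with $k=N^2$ and $M\asymp N^{2+3q/5}$.

## 6. Discussion and conclusion

### 6.1. Interpretation

The size of the value error is a poor guide to the quality of switching decisions. The plug-in strategy is exactly optimal for a modified problem, in which the regression errors are added to the payoffs. Their predictable part acts as a change of the running payoffs, and for almost every problem it has only a second-order effect on the profit. Their unpredictable part acts as a change of the switching costs.

Averaging methods have a further advantage when costs are constant. They preserve the inequalities $\widehat V(j)-\widehat V(i)\le c_{ij}$, so a switch needs the support of a majority of the neighbors. One outlying transition cannot trigger it.

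### 6.2. Limitations

The quadratic bounds hold for most fees, or on average over them. Example 5.1 shows that they cannot hold for every problem. We need bounded payoffs and a strict triangle inequality, and the constants grow polynomially in $FT/\kappa$.

Theorem 4.6 assumes periodic Markov features and does not treat the estimation of principal components. The sample sizes in [AAO25] are outside its range, so it establishes the mechanism without predicting their numerical results. We do not claim that the terms $\nu$ and $N^{-\omega_k}$ are optimal.

### 6.3. Future work

It would be useful to allow unbounded payoffs, and switches that affect the dynamics of $X$. The latter needs a new idea, because two strategies that separate need not meet again.

## Appendix A. Proof of Theorem 4.1 and Corollary 4.2

Fix $s\in[-\rho,\rho]^{D\times K}$, so that $|f^s|\le2F$. Define the loss of an action and the gap between two modes by
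$$A_n(i,j)=V_n(i)+c_n(i,j)-hf^s_n(j)-\mathbb E_nV_{n+1}(j),\qquad G_n(i,j)=V_n(i)+c_n(i,j)-V_n(j).$$
The Bellman equation gives $A\ge0$, and together with the triangle inequality it gives $G\ge0$. Also $A_n(i,j)=G_n(i,j)+A_n(j,j)$. Assumption 3.1 yields
$$G_n(i,j)+G_n(j,l)\ge\kappa\quad(j\notin\{i,l\}),\qquad G_N(i,j)\ge\kappa\quad(i\ne j).\tag{A.1}$$
Substituting $\mathbb E_nV_{n+1}(i)=V_n(i)-hf^s_n(i)-A_n(i,i)$, and likewise for $j$, we obtain
$$\mathbb E_nG_{n+1}(i,j)\le G_n(i,j)+A_n(j,j)+5Fh.\tag{A.2}$$

For a strategy $I$, write $\ell_n=A_n(I_{n-1},I_n)$, $\ell_N=0$ and $\ell_{[\alpha,\beta]}=\sum_{n=\alpha}^\beta\ell_n$. Telescoping gives
$$\operatorname{Reg}(I)=\mathbb E\,\ell_{[0,N]}.\tag{A.3}$$
All losses of $I^*$ vanish.

The first lemma says that a good strategy rarely switches twice in quick succession.

**Lemma A.1.** *Let $\alpha\le\sigma\le N$ be stopping times. On the event that $I$ switches at $\alpha$, let $\tau$ be its next switching date, or $N$ if there is none. On this event,*
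$$\kappa\,\mathbb P_\alpha(\tau\le\sigma)\le\mathbb E_\alpha\big[\ell_{[\alpha,\tau\wedge\sigma]}+5Fh(\tau\wedge\sigma-\alpha)\big].$$

*Proof.* We may assume $\sigma>\alpha$. Let the switch be from $i$ to $j$, and put $\vartheta=\tau\wedge\sigma$. We have $G_\alpha(i,j)+A_\alpha(j,j)=\ell_\alpha$, and $A_n(j,j)=\ell_n$ for $\alpha<n<\tau$. Optional stopping in (A.2) therefore gives
$$\mathbb E_\alpha G_\vartheta(i,j)\le\mathbb E_\alpha\big[\ell_{[\alpha,\vartheta-1]}+5Fh(\vartheta-\alpha)\big].$$
The variable $G_\vartheta(i,j)+\ell_\vartheta$ is nonnegative, and by (A.1) it is at least $\kappa$ on $\{\tau\le\sigma\}$. Add $\mathbb E_\alpha\ell_\vartheta$ to both sides. ∎

Let the *window* $W_b$ consist of periods $b$ and $b+1$, or of period $K$ alone when $b=K$. Let $\psi_{j,b}$ be the fee table equal to 1 for mode $j$ during $W_b$ and to 0 elsewhere. Define
$$B(s,t)=\sum_{j,b}\big[\Psi(s+t\psi_{j,b})+\Psi(s-t\psi_{j,b})-2\Psi(s)\big].$$
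Each term is nonnegative, since $\Psi$ is a supremum of affine functions.

**Proposition A.2.** *For every strategy $I$ and $0<t\le F$,*
$$\operatorname{Dis}(I)\le\frac{3K}t\big(B(s,t)+\operatorname{Reg}(I)\big).$$

*Proof.* Write $\operatorname{Reg}=\operatorname{Reg}(I)$.

*Step 1: excursions.* An excursion starts at a date $\alpha$ with $I_{\alpha-1}=I^*_{\alpha-1}$ and $I_\alpha\ne I^*_\alpha$. It ends at the first later date $\beta$ with $I_\beta=I^*_\beta$, or at $\beta=N$. The successive starts and ends are stopping times. The intervals $[\alpha,\beta]$ are disjoint, and $\ell_n=0$ outside them. Sums without an index below run over the excursions. By (A.3), $\operatorname{Reg}=\mathbb E\sum\ell_{[\alpha,\beta]}$.

If $I$ switches at $\alpha$, call $I$ the *leader* and set $\varsigma=+1$. Otherwise $I^*$ switches at $\alpha$; call it the leader and set $\varsigma=-1$. Let $j$ be the leader's new mode and $b$ the period containing $\alpha$. The *type* $(j,b,\varsigma)$ is known at date $\alpha$.

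Let $\tau$ be the leader's next switching date, as in Lemma A.1, and let $\zeta\le N$ be the first date after $W_b$. Put
$$U=h(\tau\wedge\beta\wedge\zeta-\alpha),\qquad \mathcal U=\mathbb E\sum U,\qquad \mathcal P=\mathbb E\sum\mathbf 1_{\{\tau<\beta\wedge\zeta\}}.$$
Apply Lemma A.1 to the leader with $\sigma=\beta\wedge\zeta$, and sum. This gives $\kappa\mathcal P\le\operatorname{Reg}+5F\mathcal U$. Since $T/\kappa\le K/(20F)$,
$$T\mathcal P\le K\Big(\frac{\operatorname{Reg}}{20F}+\frac{\mathcal U}4\Big).\tag{A.4}$$

*Step 2: lengths.* Suppose $\tau\ge\beta\wedge\zeta$. If $\beta\le\zeta$, the excursion has length $U$. If $\zeta<\beta$, it covers all of period $b+1$, so $U\ge T/K$. In both cases its length is at most $KU$. Every excursion has length at most $T$, so
$$\operatorname{Dis}(I)\le K\mathcal U+T\mathcal P\le\frac{5K}4\,\mathcal U+\frac{K\operatorname{Reg}}{20F}.\tag{A.5}$$

*Step 3: occupation times.* For an excursion of type $(j,b,\varsigma)$, let
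$$O=\varsigma h\sum_{n=\alpha}^{(\beta\wedge\zeta)-1}\big(\mathbf 1_{\{I_n=j\}}-\mathbf 1_{\{I^*_n=j\}}\big).$$
Before $\tau\wedge\beta$, the leader is in mode $j$ and the other strategy is not. A window lasts at most $2T/K$, so $O\ge U-(2T/K)\mathbf 1_{\{\tau<\beta\wedge\zeta\}}$. By (A.4),
$$\mathbb E\sum O\ge\frac{\mathcal U}2-\frac{\operatorname{Reg}}{10F}.\tag{A.6}$$

*Step 4: testing the value.* Let $I^{j,b,\varsigma}$ follow $I$ during the excursions of type $(j,b,\varsigma)$ and follow $I^*$ otherwise. It is adapted. On the intervals $[\alpha,\beta]$ of that type it makes the same transitions as $I$, and elsewhere the same as $I^*$. By (A.3), the regrets of these strategies add up to $\operatorname{Reg}$.

Now use
$$\Psi(s+\varsigma t\psi_{j,b})\ge J_s(I^{j,b,\varsigma})+\varsigma t\,h\,\mathbb E\sum_{n\in W_b}\mathbf 1_{\{I_n^{j,b,\varsigma}=j\}}$$
and sum over all types. The occupation times of $I^*$ cancel between the two signs, which leaves
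$$B(s,t)\ge t\,\mathbb E\sum O-\operatorname{Reg}.$$
With (A.6), this gives $\mathcal U\le2(B+\operatorname{Reg})/t+\operatorname{Reg}/(5F)$. Substituting in (A.5),
$$\operatorname{Dis}(I)\le\frac{5K}{2t}(B+\operatorname{Reg})+\frac{3K\operatorname{Reg}}{10F}.$$
The claim follows because $t\le F$. ∎

**Lemma A.3.** *For every $t>0$, $\mathbb E_sB(s,t)\le2DTt^2/\rho$. Moreover, with probability at least $1-\lambda$,*
$$B(s,t)\le Ht^2\quad\text{for all }t>0,\qquad H=\frac{8D^2KT}{\rho\lambda}.$$

*Proof.* Fix $\psi=\psi_{j,b}$. The slopes of $\Psi$ in direction $\psi$ lie in $[0,2T/K]$.

The corresponding term of $B$ equals $g(s)-g(s-t\psi)$, where $g(s)=\Psi(s+t\psi)-\Psi(s)\in[0,2Tt/K]$. The laws of $s$ and $s-t\psi$ are within $t/\rho$ in total variation. Hence this term has mean at most $2Tt^2/(K\rho)$. There are $DK$ terms.

For the second claim, restrict $\Psi$ to a line $x\mapsto s_0+x\psi$. Its second derivative is a measure $\mu$ of mass at most $2T/K$, and its second difference at $x$ is at most $t\mu((x-t,x+t))$. Call $x$ bad if this difference exceeds $At^2$ for some $t$. Bad points are covered by open intervals of length less than $2/A$ times their $\mu$-mass. Any compact set of bad points has a subcover with overlap at most two, so the bad set has length at most $8T/(KA)$.

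When $\psi$ involves two coordinates, their difference ranges over an interval of length $4\rho$, and their joint density is $(2\rho)^{-2}$. By Fubini's theorem, $s$ is bad with probability at most $8T/(K\rho A)$. The same bound holds when $\psi$ involves one coordinate. Take $A=8DT/(\rho\lambda)$ and a union bound over the $DK$ directions. ∎

*Proof of Theorem 4.1.* On the event in Lemma A.3, Proposition A.2 gives $\operatorname{Dis}\le3K(Ht+\operatorname{Reg}/t)$ for $t\le F$. If $\operatorname{Reg}\le HF^2$, optimizing over $t$ gives $\operatorname{Dis}^2\le36K^2H\operatorname{Reg}$. Otherwise, since $H\ge T/F$, we have $\operatorname{Dis}^2\le T^2\le H\operatorname{Reg}$. Finally, $36K^2H=\Gamma$. ∎

*Proof of Corollary 4.2.* Restricting switches to the grid gives a problem satisfying Assumption 3.1, with $f_n=h^{-1}\mathbb E_n\int_{t_n}^{t_{n+1}}f_t\,dt$. Sampling a strategy on the grid does not increase its costs, by the triangle inequality. Running payoffs and disagreements of the sampled strategies converge by dominated convergence. Hence the discrete optimal profits converge pointwise to the continuous one, $\Psi$.

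Apply Proposition A.2 to the sampled versions of $I$ and $I'$, add, and let $N\to\infty$:
$$\operatorname{Dis}(I,I')\le\frac{3K}t\big(2B(s,t)+\operatorname{Reg}(I)+\operatorname{Reg}(I')\big).$$
Lemma A.3 used only convexity and the slope bounds, so it holds for the limit. Conclude as above and let $\lambda\to0$. ∎

## Appendix B. Proof of Theorem 4.3

By (3.1) and (3.2), $\widehat V$ is the exact value function for the one-date payoffs $hf^s_n+e_n$, and $\widehat I$ is optimal for them. Therefore
$$\operatorname{Reg}(\widehat I)\le\mathbb E\sum_n\big[e_n(\widehat I_n)-e_n(I^*_n)\big].$$
For every strategy, $\mathbb E\,\eta_n(I_{n-1})=0$ when $n\ge1$. The term with $n=0$ is the same for both strategies. Thus
$$\operatorname{Reg}(\widehat I)\le2\varepsilon\operatorname{Dis}(\widehat I)+\Xi(\widehat I)-\Xi(I^*).\tag{B.1}$$

Set $\mathcal E=\min\{B(s,12K\varepsilon),4T\varepsilon\}$ if $12K\varepsilon\le F$, and $\mathcal E=4T\varepsilon$ otherwise. The bound on its mean follows from Lemma A.3 in the first case, and from $4T\varepsilon\le48KT\varepsilon^2/\rho$ in the second. Proposition A.2 and the trivial bound $\operatorname{Dis}\le T$ give
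$$2\varepsilon\operatorname{Dis}(\widehat I)\le\tfrac12\big(\mathcal E+\operatorname{Reg}(\widehat I)\big).$$
Together with (B.1), this proves (4.3).

Let $\operatorname{Sw}(I)$ be the expected number of switches. Since $J_s(I)\le2FT-\kappa\operatorname{Sw}(I)$ and $\Psi(s)\ge-2FT$,
$$\operatorname{Sw}(I)\le\big(4FT+\operatorname{Reg}(I)\big)/\kappa.\tag{B.2}$$
If $|\eta|\le\delta\le\kappa/8$, then $|\Xi(I)|\le2\delta\operatorname{Sw}(I)$, and (4.3) gives
$$\operatorname{Reg}(\widehat I)\le\mathcal E+32FT\delta/\kappa+\tfrac12\operatorname{Reg}(\widehat I).$$
The last claim follows from $FT/\kappa\le K/20$. ∎

## Appendix C. Proof of Theorem 4.4

Call an excursion of $I$ from $I^*$ *plain* if $\beta<N$ and each strategy switches at most once during $[\alpha,\beta]$. Then both switch exactly once, between the same two modes, and pay the same cost.

In any other excursion, one of the strategies has a first switch in $[\alpha,\beta]$ whose next switching date, in the sense of Lemma A.1, is at most $\beta$. Apply that lemma to the first switch of each strategy, with $\sigma=\beta$, and sum over the excursions:
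$$\mathbb P(I\text{ and }I^*\text{ pay different total costs})\le\big(\operatorname{Reg}(I)+10F\operatorname{Dis}(I)\big)/\kappa.$$

Let $I^\circ$ minimize the regret in $\mathcal S$, and write $y=\operatorname{Reg}(I)$ for $I\in\mathcal S$. The difference between the realized profits of $I$ and $I^\circ$ is bounded by $C$. By the last display and (4.1), applied to both strategies, its second moment is at most $C(\sqrt{\Gamma y}+y)$.

Bernstein's inequality and a union bound over $\mathcal S$ show that, with probability at least $1-\lambda'$, the regret $y$ of $\widetilde I$ satisfies
$$y-\operatorname{Reg}(I^\circ)\le C\sqrt{x\big(\sqrt{\Gamma y}+y\big)}+Cx\le\frac y2+C'\big(\Gamma^{1/3}x^{2/3}+x\big).$$
The last step is Young's inequality. ∎

## Appendix D. Proof of Theorem 4.6

We use two standard inequalities.

- A martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, exceeds $C(\sqrt{vx}+bx)$ in absolute value with probability at most $2e^{-x}$ [Fre75].
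- A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ [BLM13, Theorem 6.10].

Fix $s$ and include the fees in $f$ and $\bar f$. Put $r=((k+L)/M)^{1/q}$. Taking $c_0$ small, we have
$$\theta=Nr^2,\qquad r\le C\sqrt h,\qquad r^q/k\le2L/M,\qquad L^3\nu\le1.$$
Write $P_n=P_{t_n,t_{n+1}}$, and let $S_n=P_{t_n-h/2,\,t_n}$ be the half-step operator. Let $\mathcal K_n\psi(z)=k^{-1}\sum_{a\in\mathcal N_n(z)}\psi(Z_n^a)$. Norms are supremum norms unless indicated.

Call an event *likely* if it fails with conditional probability at most $(MN)^{-4}$. The functions $S_n\psi$ and $P_n\psi$ are $C\sqrt N\|\psi\|$-Lipschitz. It therefore suffices to prove the bounds below on a grid of mesh $(MN)^{-3}$, whose cardinality has logarithm $O(L)$.

The first lemma controls the displacement to the neighbors. It is uniform in $w$, which allows the same trajectories to be used at all dates.

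**Lemma D.1.** *For each $n$, it is likely that every point has its $k$ neighbors within distance $C_0r$, and, if $n\ge1$, that*
$$\|S_n(\mathcal K_nw-w)\|\le Cr^2\big(\|\nabla w\|+\|\nabla^2w\|\big)$$
*for all $w$ with bounded second derivatives.*

*Proof.* Partition the torus into cubes whose side is a large multiple of $r$. By Chernoff's bound, each cube contains at least $k$ points with the required probability. This gives the first claim. We may assume $C_0r<1/4$.

Let $Z_{(a)}$ be the $a$-th nearest point to $y$, at distance $d_a(y)$. Define
$$\Phi(y)=\frac1k\sum_{a\le k}\min\{d_a(y),C_0r\}^2,\qquad m(y)=\frac1k\sum_{a\le k}(Z_{(a)}-y)\mathbf 1_{\{d_a(y)<C_0r\}}.$$
The function $\Phi$ is Lipschitz, $0\le\Phi\le Cr^2$, and $\nabla\Phi=-2m$ almost everywhere. If $p(z,y)$ is the density of $S_n$, then
$$S_nm(z)=\frac12\int\Phi\,\nabla_yp\,dy.$$

Condition on all distances to $y$. Each point within $C_0r$ is then distributed on its sphere with a density that is uniform up to a factor $1+O(r)$. Hence $|\mathbb E\,m(y)|\le Cr^2$.

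Removing a sample point $x$ changes $\Phi$ only on the ball $B(x,C_0r)$, and there by at most $Cr^2/k$. It thus changes $S_nm(z)$ by at most
$$\chi(x)=\frac{Cr^2}k\int_{B(x,C_0r)}|\nabla_yp|\,dy.$$
Assumption 4.5 gives $\|\chi\|\le Cr^2L\nu\sqrt h$ and $M\,\mathbb E\chi(Z^1_n)\le Cr^2L/\sqrt h$. Expose the points one at a time. The Doob martingale of each coordinate of $S_nm(z)$ has increments at most $2\|\chi\|$ and total conditional variance at most $M\,\mathbb E\chi^2\le Cr^4L^2\nu$. So it is likely that
$$\|S_nm\|\le Cr^2\big(1+\sqrt{L^3\nu}+L^2\nu\big)\le Cr^2.$$

On these events, $\mathcal K_nw-w=\nabla w\cdot m+O(r^2\|\nabla^2w\|)$ almost everywhere. Integration by parts gives
$$S_n(\nabla w\cdot m)(z)=\nabla w(z)\cdot S_nm(z)+\frac12\int\Phi\,\big[p\,\Delta w+\nabla_yp\cdot(\nabla w(y)-\nabla w(z))\big]\,dy.$$
By item 3 of Assumption 4.5, the integral is $O(r^2\|\nabla^2w\|)$. ∎

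Let $v_n(i,z)$ be given by (3.1) with $\bar f$ in place of $f$, and $v_N=0$. Then $|\widehat V_n-v_n\circ\Pi|\le h\gamma$, and both functions are bounded by $C$. Put
$$w_n=P_nv_{n+1},\qquad \tilde e_n=R_n-w_n,\qquad \sigma_n^2=\max_j\sup_z\operatorname{Var}_{P_{n-1}(z,\cdot)}v_n(j,\cdot).$$
Thus $e_n=\tilde e_n(Z_{t_n})+O(h\gamma)$.

The triangle inequality gives $\widehat V_{n+1}(j)-\widehat V_{n+1}(i)\le c_{ij}$. All modes use the same neighbors, so
$$R_n(j)-R_n(i)\le c_{ij},\qquad\text{and hence}\qquad v_n=w_n+\tilde e_n+hb_n\ \text{ with }\|b_n\|\le C.\tag{D.1}$$

**Lemma D.2.** *With probability at least $1-(MN)^{-3}$, the conclusions of Lemma D.1 hold at all dates, and for $1\le n<N$,*
$$\|S_n\tilde e_n\|\le C_2h\varepsilon_*,\qquad \sigma_n\le C_1\sqrt h.\tag{D.2}$$

*Proof.* Let $\mathcal G_{n+1}$ be generated by the trajectories and the fresh transitions from dates after $n$. Let $\mathcal A_{n+1}\in\mathcal G_{n+1}$ be the event that Lemma D.1 holds at all dates and (D.2) holds at all dates after $n$. We argue backward, starting from $\sigma_N=0$. We will choose $C_1$, then $C_2$, and then $c_0\le1/C_2$.

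Iterating (D.1) gives
$$w_n=\sum_{n<m<N}P_{t_n,\,t_m-h/2}\,S_m(\tilde e_m+hb_m).$$
On $\mathcal A_{n+1}$, each $S_m(\tilde e_m+hb_m)$ is bounded by $Ch$. Item 2 of Assumption 4.5 then gives
$$\|\nabla w_n\|\le C,\qquad\|\nabla^2w_n\|\le C\log N,\tag{D.3}$$
with constants independent of $C_1$ and $C_2$.

Fix a mode, condition on $\mathcal G_{n+1}$, and work on $\mathcal A_{n+1}$. The variables $u_a=v_{n+1}(\Pi\widetilde X^a_{n+1})-w_n(Z^a_n)$ are independent, centered and bounded, with variances at most $\sigma_{n+1}^2$. We have
$$\tilde e_n=(\mathcal K_nw_n-w_n)+\xi_n+O(h\gamma),\qquad \xi_n(y)=\frac1k\sum_{a\in\mathcal N_n(y)}u_a.\tag{D.4}$$

For $Q$ equal to $S_n(z,\cdot)$ or $P_{n-1}(z,\cdot)$, define the weights $\mu_a=k^{-1}Q\{y:a\in\mathcal N_n(y)\}$. They sum to one. The density bound and Lemma D.1 give
$$\mu_a\le Ch^{-q/2}r^q/k\le\bar\mu:=CL\nu h.$$

First take $Q=P_{n-1}(z,\cdot)$. By Jensen's inequality, $\|\xi_n\|^2_{L^2(Q)}\le\sum_a\mu_au_a^2$. So this norm is a convex $\sqrt{\bar\mu}$-Lipschitz function of $(u_a)$. By independence its mean is at most $\sigma_{n+1}/\sqrt k$. It is therefore likely that, for all $z$ and all modes,
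$$\|\xi_n\|_{L^2(Q)}\le\sigma_{n+1}/\sqrt k+C\sqrt h.$$
By (D.3), $w_n$ has standard deviation $O(\sqrt h)$ under $Q$, and $\|\mathcal K_nw_n-w_n\|\le Cr$. Since $k\ge2$, (D.1) and (D.4) give
$$\sigma_n\le\sigma_{n+1}/\sqrt2+C\sqrt h.$$
The choice $C_1=4C$ propagates the second bound in (D.2).

Next take $Q=S_n(z,\cdot)$, so that $S_n\xi_n(z)=\sum_a\mu_au_a$. It is likely that
$$\|S_n\xi_n\|\le C\big(\sigma_{n+1}\sqrt{\bar\mu L}+\bar\mu L\big)\le C(1+C_1)\,hL\sqrt\nu.$$
Lemma D.1 and (D.3) bound the contribution of the first term of (D.4) by $Ch\theta\log N$. This proves the first bound in (D.2) for a suitable $C_2$. A union bound over the dates completes the proof. ∎

*Proof of Theorem 4.6.* Let $\mathcal A$ be the event of Lemma D.2. In (4.2) take $\varphi_0=0$ and $h\varphi_n=\mathbb E_{n-1}e_n$ for $n\ge1$. Since $P_{n-1}$ factors through $S_n$, on $\mathcal A$ we may take $\varepsilon=C\varepsilon_*$, and $\eta_n=\tilde e_n(Z_{t_n})+O(h)$. It remains to estimate the two noise terms in (4.3).

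*Noise met by $I^*$.* For fixed $z$, (D.3) and (D.4) give $\mathbb E[|\tilde e_n(j,z)|;\mathcal A_{n+1}]\le C\sqrt h$. The new trajectory and $I^*$ are independent of the training data, and $\mathcal A\subset\mathcal A_{n+1}$. By (B.2),
$$\mathbb E\big[|\Xi(I^*)|;\mathcal A\big]\le C\sqrt h.$$

*Noise met by $\widehat I$.* Fix $n$, $z$ and $i\ne j$, and put $g=w_n(i,z)-w_n(j,z)+c_{ij}$. By (D.1), on $\mathcal A$,
$$\eta_n(j)-\eta_n(i)\le g+Ch\qquad\text{when }Z_{t_n}=z.$$
We show that a switch from $i$ to $j$ is improbable when $g$ is large.

Given $\mathcal G_{n+1}$, and on $\mathcal A_{n+1}$, consider the variables
$$Y_a=\widehat V_{n+1}(i,\widetilde X^a_{n+1})-\widehat V_{n+1}(j,\widetilde X^a_{n+1})+c_{ij},\qquad a\in\mathcal N_n(z).$$
They are independent and nonnegative. Their means are at least $g-C\sqrt h$ and their variances are at most $Ch$.

A switch from $i$ to $j$ requires their average to be at most $4Fh$. At least $k'$ of them must then be at most $8Fh$. For $g\ge C\sqrt h$, Chebyshev's inequality bounds the probability of this by
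$$2^k(Ch/g^2)^{k'}\le(4Ch/g^2)^{k'}.$$
Put $\delta=C_3N^{-\omega_k}$, with $C_3$ large and independent of $k$, so that $4Ch/\delta^2\le N^{-1/k'}$. For $g>\delta$, the product of $g$ and this probability is at most $\delta/N$.

Switches with $g\le\delta$ contribute at most $\delta+Ch$ each. For the other switches, integrate the preceding bound over the new trajectory and sum over $n,i,j$. Using (B.2), we obtain
$$\mathbb E\big[\Xi(\widehat I);\mathcal A\big]\le(\delta+Ch)\,\mathbb E\big[\operatorname{Sw}(\widehat I);\mathcal A\big]+D^2\delta\le C\delta\Big(1+\mathbb E\big[\operatorname{Reg}(\widehat I);\mathcal A\big]\Big).$$

Insert both estimates in (4.3). For large $N$ the last regret term can be absorbed, since $\delta\le C_3N^{-1/4}$. The regret is always at most $CN$, which handles both the complement of $\mathcal A$ and bounded $N$. Thus, for each $s$,
$$\mathbb E\operatorname{Reg}(\widehat I)\le2\,\mathcal E(s,C\varepsilon_*)+CN^{-\omega_k}.$$
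The two bounds on $\mathcal E$ in Theorem 4.3 give the two claims. ∎

## Appendix E. Verification of Example 5.3

Put $\theta_0=N(k/M)^{2/q}$, so that $\theta\le CL^2\theta_0$. Consider the dates with $T-t_n\le\min\{T,\kappa/5\}$. The remaining payoffs of the two modes differ by less than $\kappa$, so neither the exact nor the estimated recursion switches. Both are linear there, and $\widehat V_n(2)=V_n(2)$.

For mode 1, write $w_n^0=P_nV_{n+1}$ and $\Delta_n=w_n-w_n^0$. Then
$$w^0_n(z)=a_n\cos2\pi z_1+\text{const},\qquad a_n=h\sum_{n<m<N}e^{-2\pi^2(t_m-t_n)},$$
and
$$\Delta_n=\sum_{n<m<N}P_{t_n,t_m}\tilde e_m,\qquad \tilde e_m=(\mathcal K_mw_m^0-w_m^0)+(\mathcal K_m\Delta_m-\Delta_m)+\xi_m.$$
The term $\xi_m$ has mean zero.

On $\mathcal A$, (D.2) and the argument for (D.3) give $\|\nabla\Delta_m\|+\|\nabla^2\Delta_m\|\le C\varepsilon_*\log N$. By Lemma D.1, the middle terms contribute at most
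$$C\theta\varepsilon_*\log N+CN(MN)^{-3}=o(\theta_0)$$
to $|\mathbb E\Delta_n|$.

At each date the sample is uniform. By translation and reflection invariance,
$$\mathbb E\,\mathcal K_m\cos2\pi z_1=(1-b)\cos2\pi z_1,\qquad b=\mathbb E\,\frac1k\sum_{a\in\mathcal N_m(0)}\big(1-\cos2\pi Z^a_{m,1}\big).$$
By symmetry among the coordinates, $b$ is at least a constant times the mean squared distance to the neighbors. For small $c$, a ball of radius $c(k/M)^{1/q}$ contains at most $k/2$ points on average. Hence $b\ge c'(k/M)^{2/q}$.

At the first date $n$ under consideration, $\sum_{m>n}a_m\ge cN$. Therefore
$$\mathbb E\Delta_n(0)\le-b\,e^{-2\pi^2T}\sum_{m>n}a_m+o(\theta_0)\le-c\,\theta_0.$$
Since $\Delta_n=P_n\big(\widehat V_{n+1}(1)-V_{n+1}(1)\big)$ and $P_n$ is a contraction, the claim follows. ∎
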